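\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sign}{\operatorname{sign}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\begin{document}
\title[Two-Sample U-Statistics under Dependence]
{A Short Proof of the Functional Limit Theorem for Two-Sample U-Statistics under Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the functional central limit theorem of Dehling, Fried, Garcia and Wendler for two-sample U-statistics of functionals of absolutely regular processes. A telescoping sum replaces chaining, and no blocks or fourth moments are needed. The only weak convergence result we quote is the classical invariance principle for martingales. The proof allows slower decay of dependence than the original one. We also show by an example that the summability condition, as originally printed, needs a small correction.
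\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

Many tests for a change in a time series compare the observations before and after each possible break. If the comparison uses a kernel $h:\R^2\to\R$, critical values come from the limit distribution of the process
\[
\sum_{i=1}^{[n\lambda]}\sum_{j=[n\lambda]+1}^n h(X_i,X_j),\qquad 0\le\lambda\le1 .
\]
Cs\"org\H{o} and Horv\'ath (1988) found this limit for independent data. Dehling, Fried, Garcia and Wendler (2013), cited below as DFGW, treated functionals of absolutely regular processes. The purpose of this paper is to simplify the proof of their main result, Theorem~2.4.

Hoeffding's (1948) decomposition splits the process into a degenerate and a linear part. For the degenerate part, DFGW quote a covariance inequality of Dehling and Fried (2012), bound increments of every length, and apply a chaining inequality of Billingsley. For the linear part they use big and small blocks, a second application of the chaining inequality, and four results of Borovkova, Burton and Dehling (2001): a coupling theorem, two moment bounds and a central limit theorem. Related theorems under other assumptions were obtained by Ra\v{c}kauskas and Wendler (2020), Dehling, Vuk and Wendler (2022), and Wegner and Wendler (2024). The shortest treatment of the degenerate part known to us is that of Dehling, Vuk and Wendler, for strongly mixing data. It also bounds all increments, and then quotes Serfling's chaining inequality. For one-sample U-statistics of data that are themselves absolutely regular, Giraudo (2023) uses a coupling with independent blocks instead.

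Our main observation is that increments of length one suffice. If $G_k$ is the degenerate part for a break after time $k$, then
\begin{equation}\label{eq:tele}
\max_{k\le n}G_k^2\le\sum_{k=1}^n|G_k^2-G_{k-1}^2|=\sum_{k=1}^n|G_k-G_{k-1}|\,|G_k+G_{k-1}| .
\end{equation}
In $L^2$, the first factor is $O(n^{1/2})$ and the second is $o(n^{3/2})$. So the sum has expectation $o(n^3)$, as required. Both bounds follow from one construction, which replaces each observation by a copy depending on a finite stretch of the mixing process. The same copies show that the linear part is close to a martingale. The complete proof occupies Sections~\ref{sec:aux} and~\ref{sec:proof}, and uses none of the results mentioned in the previous paragraph.

One point about the statement must be made at the outset. The summability condition of DFGW contains a term $\phi(a_k)$ where Markov's inequality leads to $\phi(\sqrt{a_k})$; the notation is explained below. Taken literally, their theorem is false, as we show in Section~\ref{sec:counter}. We prove it under a single condition that is weaker than the corrected one. Our condition also follows from the one printed in DFGW as soon as either $\phi$ or $(a_k)$ is mildly regular.

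The individual tools are not new. Inequality \eqref{eq:tele} is the discrete form of $\sup f^2\le2\int|ff'|$ for $f(0)=0$, familiar from Agmon's inequality and from Gallagher's (1967) proof of the large sieve. Bounding moments of degenerate kernels by isolating one index goes back to Yoshihara (1976). For functionals, this was combined with equally distributed copies by Borovkova, Burton and Dehling (2001) and by Dehling and Fried (2012), and our Lemma~\ref{lem:rect} adapts Lemma~5.2 of DFGW. The martingale approximation follows Gordin (1969), McLeish (1975) and Hannan (1979); see Dedecker, Merlev\`ede and Voln\'y (2007) for non-adapted sequences. We prove all of these steps here.

\section{Definitions and Main Results}

We work in the setting of DFGW.

\begin{definition}
(i) Let $(Z_t)_{t\in\Z}$ be stationary. Denote by $\beta(k)$ the total variation norm of the difference between the joint law of $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge k}$ and the product of their laws. This is equivalent to the usual definition by partitions. The process is \emph{absolutely regular} if $\beta(k)\to0$.

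(ii) A real-valued process $X_i=f((Z_{i+t})_{t\in\Z})$, with $f$ measurable, is a \emph{$1$-approximating functional} with constants $(a_k)_{k\ge1}$ if
\[
E\,|X_0-E(X_0\mid Z_{-k},\dots,Z_k)|\le a_k .
\]
We write $F$ for the distribution function of $X_0$.
\end{definition}

\begin{definition}\label{def:cont}
Let $\phi:(0,\infty)\to(0,\infty)$ tend to $0$ at $0$. A measurable kernel $h$ is \emph{$1$-continuous} with modulus $\phi$ if
\begin{align*}
E\big(|h(X',Y)-h(X,Y)|\,1_{\{|X-X'|\le\epsilon\}}\big)&\le\phi(\epsilon),\\
E\big(|h(X,Y')-h(X,Y)|\,1_{\{|Y-Y'|\le\epsilon\}}\big)&\le\phi(\epsilon)
\end{align*}
whenever $\epsilon>0$ and each of $X,X',Y,Y'$ has distribution $F$.
\end{definition}

Put $\theta=\iint h\,dF\,dF$ and
\[
h_1(x)=\int h(x,y)\,dF(y)-\theta,\qquad h_2(y)=\int h(x,y)\,dF(x)-\theta .
\]
The Hoeffding decomposition
\begin{equation}\label{eq:hoeff}
h(x,y)=\theta+h_1(x)+h_2(y)+g(x,y)
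\end{equation}
defines the kernel $g$. The functions $h_1,h_2$ have mean zero under $F$, and $g$ is \emph{degenerate}: its $F$-integral in either argument vanishes for every value of the other.

The three quantities $\beta$, $a$ and $\phi$ enter the proof only through
\[
\delta_m=\beta(m)+\inf_{1\le l\le m,\ \epsilon>0}\Big(\phi(\epsilon)+\frac{a_l}{\epsilon}\Big).
\]

\begin{theorem}\label{th:main}
Let $(X_i)$ be a $1$-approximating functional of an absolutely regular process, and let $h$ be bounded and $1$-continuous. Assume that
\begin{equation}\label{eq:cond}
\delta_m=O(m^{-p})\quad\text{for some }p>1 .
\end{equation}
Then the process
\[
T_n(\lambda)=\frac1{n^{3/2}}\sum_{i=1}^{[n\lambda]}\sum_{j=[n\lambda]+1}^n\big(h(X_i,X_j)-\theta\big),\qquad0\le\lambda\le1,
\]
converges in distribution in $D[0,1]$ to
\[
(1-\lambda)W_1(\lambda)+\lambda\big(W_2(1)-W_2(\lambda)\big),\qquad0\le\lambda\le1 .
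\]
Here $(W_1,W_2)$ is a centered Brownian motion with $\Cov(W_k(s),W_l(t))=\min(s,t)\,\sigma_{kl}$, and $\sigma_{kl}$ is the absolutely convergent series
\begin{equation}\label{eq:sigma}
\sigma_{kl}=\sum_{j\in\Z}\Cov\big(h_k(X_0),h_l(X_j)\big),\qquad k,l=1,2 .
\end{equation}
\end{theorem}

The condition printed in DFGW is
\begin{equation}\label{eq:old}
\sum_{k=1}^\infty k^2\big(\beta(k)+\sqrt{a_k}+\phi(a_k)\big)<\infty .
\end{equation}
We now compare it with \eqref{eq:cond}. Throughout, $C$ denotes a constant that depends only on the data of the theorem and may change from line to line.

\begin{proposition}\label{prop:cond}
Each of the following implies \eqref{eq:cond}, with $p=3$ in case (a) and $p=3/2$ in cases (b) and (c).
\begin{enumerate}
\item[(a)] Condition \eqref{eq:old} holds with $\phi(\sqrt{a_k})$ in place of $\phi(a_k)$.
\item[(b)] Condition \eqref{eq:old} holds, and $\phi$ is concave or of the form $c\epsilon^\gamma$.
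\item[(c)] Condition \eqref{eq:old} holds, and $k^3a_k$ is eventually non-increasing.
\end{enumerate}
\end{proposition}

\begin{proof}
By summability, each interval $[N/2,N]$ with $N\ge2$ contains an integer $l$ at which the bracket in the series is at most $CN^{-3}$. Since $\beta$ is non-increasing, $\beta(m)=O(m^{-3})$. We may assume that all $a_k$ are positive, as otherwise $\delta_m=\beta(m)$ eventually.

In case (a), take $N=m$ and $\epsilon=\sqrt{a_l}$. If $\phi$ is concave, take $N=m$ and $\epsilon=m^{3/2}a_l$, and use $\phi(\epsilon)\le m^{3/2}\phi(a_l)$. If $\phi(\epsilon)=c\epsilon^\gamma$ with $\gamma>1$, then (a) holds. In case (c), take $N=\sqrt m$ and $\epsilon=a_l$. For large $m$ this gives $\phi(\epsilon)+a_m/\epsilon\le Cm^{-3/2}+(l/m)^3\le Cm^{-3/2}$.
\end{proof}

\begin{remark}\label{rem:main}
(i) Case (c) includes all power laws and geometric sequences $(a_k)$ that satisfy \eqref{eq:old}, with no restriction on $\phi$.

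(ii) DFGW write $\sigma_{kl}$ as the term $j=0$ plus twice the sum over $j\ge1$. Formula \eqref{eq:sigma} is the symmetrization of their matrix. The two agree whenever theirs is symmetric, as a covariance matrix has to be.

(iii) If $h_2=-h_1$, then $W_2=-W_1$ and the limit is the Brownian bridge $W_1(\lambda)-\lambda W_1(1)$. This covers anti-symmetric kernels, the subject of Theorem~2.6 in DFGW.
\end{remark}

\section{Application to Change Point Problems}

The main statistical consequence is the null distribution of the Wilcoxon change-point test.

\begin{theorem}
Let $(X_i)$ be a $1$-approximating functional of an absolutely regular process. Suppose that $F$ has a bounded density and that \eqref{eq:cond} holds with $\phi(\epsilon)=\epsilon$. Then
\[
\max_{1\le k<n}\frac1{n^{3/2}}\Big|\sum_{i=1}^k\sum_{j=k+1}^n\Big(1_{\{X_i<X_j\}}-\frac12\Big)\Big|
\longrightarrow\sigma\sup_{0\le\lambda\le1}|W^{(0)}(\lambda)|
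\]
in distribution. Here $\sigma^2=\sum_{j\in\Z}\Cov(F(X_0),F(X_j))$, and $W^{(0)}$ is a standard Brownian bridge.
\end{theorem}

\begin{proof}
By Remark~\ref{rem:weak} below, the conclusion of Theorem~\ref{th:main} holds for $h(x,y)=1_{\{x<y\}}$. Here $\theta=1/2$ and $h_2=-h_1=F-1/2$. Apply Remark~\ref{rem:main}(iii) and the continuous mapping theorem.
\end{proof}

\section{A Counterexample}\label{sec:counter}

This section shows that \eqref{eq:old} alone cannot serve as the hypothesis. It is not used in the proof of Theorem~\ref{th:main}.

\begin{proposition}
There are a $1$-approximating functional of an i.i.d.\ process and a bounded $1$-continuous kernel such that \eqref{eq:old} holds but $(T_n(1/2))_{n\ge1}$ is not tight. In particular, $T_n$ does not converge in $D[0,1]$.
\end{proposition}

\begin{proof}
Put $N_0=2$ and, for $m\ge1$,
\[
N_m=N_{m-1}^{20},\qquad c_m=N_m^{-8},\qquad b_m=N_{m-1}^{-4}.
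\]
Let $Z_t^{(m)}$, $t\in\Z$, $m\ge1$, be independent standard normal variables. The process $Z_t=(Z_t^{(m)})_{m\ge1}$ is i.i.d., and a Borel isomorphism makes it real-valued. Define
\[
\xi_i^{(m)}=\sign\big(Z^{(m)}_{i+1}+\dots+Z^{(m)}_{i+N_m}\big),\qquad X_i=\sum_{m\ge1}c_m\xi_i^{(m)} .
\]
Let $K$ be the set of all sums $\sum c_me_m$ with $e_m=\pm1$. Since $\sum_{l>m}c_l\le c_m/4$, two such sums are at least $3c_m/2$ apart unless their first $m$ signs agree. We may therefore define $u(\sum c_me_m)=\sum b_me_m$, and $u$ is uniformly continuous on $K$. Let $\phi$ be its modulus of continuity there, and put $u=0$ outside $K$. The kernel $h(x,y)=u(x)$ is bounded and $1$-continuous with modulus $\phi$, and $\theta=0$.

Given $k$, let $m\ge1$ be minimal with $k<N_m$. The signs $\xi_0^{(l)}$ with $l<m$ are functions of $Z_{-k},\dots,Z_k$. Every other sign has $L^2$ distance at most $1$ from its conditional expectation. Hence we may take $a_k=5c_m/4$. As $a_k<3c_m/2$, we have $\phi(a_k)\le2\sum_{l>m}b_l\le4N_m^{-4}$. Thus the series \eqref{eq:old} is at most $\sum_mN_m^3\cdot6N_m^{-4}<\infty$.

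Now let $n=N_m^{1/2}=N_{m-1}^{10}$. Then
\[
T_n(1/2)=\sum_{l\ge1}\frac{b_l}{2\sqrt n}\sum_{i=1}^{n/2}\xi_i^{(l)},
\]
and the terms of the outer sum are independent and symmetric. Moreover,
\[
P\big(\xi_i^{(m)}\ne\xi_{i+1}^{(m)}\big)=\frac1\pi\arccos\Big(1-\frac1{N_m}\Big)\le\frac1n .
\]
So with probability at least $1/2$ all signs in the term $l=m$ agree, and this term then has absolute value $b_m\sqrt n/4=N_{m-1}/4$. By symmetry of the remaining sum, $P(|T_n(1/2)|\ge N_{m-1}/4)\ge1/4$ for every $m$.
\end{proof}

\section{Auxiliary Results}\label{sec:aux}

From now on the assumptions of Theorem~\ref{th:main} are in force. Decreasing $p$ if necessary, we take $1<p<2$. We write $\|\cdot\|$ for the $L^2$ norm. The aim of this section is the following bound for the degenerate part.

\begin{proposition}\label{prop:deg}
Let $G_k=\sum_{i=1}^k\sum_{j=k+1}^ng(X_i,X_j)$. Then
\[
E\max_{0\le k\le n}G_k^2\le Cn^{3-(p-1)/2}=o(n^3).
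\]
\end{proposition}

Let $(U_t)_{t\in\Z}$ be i.i.d.\ uniform on $(0,1)$ and independent of $(Z_t)$, and put $V_t=(Z_t,U_t)$. Suppose that $A$ is a function of $(V_s)_{s\le t}$ and $B$ is a function of $(V_s)_{s\ge t+m}$, where $m\ge1$. Integrating out the $U_s$ and using the definition of $\beta(m)$, we get for every bounded measurable $\psi$
\begin{equation}\label{eq:mix}
\Big|E\psi(A,B)-\iint\psi\,dP_A\,dP_B\Big|\le\beta(m)\sup|\psi| .
\end{equation}
In particular, $(V_t)$ is mixing, hence ergodic.

\begin{lemma}\label{lem:copy}
For each $m\ge1$ there are random variables $X_t'$, $t\in\Z$, with distribution $F$, such that $X_t'$ is a function of $V_{t-m},\dots,V_{t+m}$ and, for all $i,j\in\Z$,
\begin{align}
E|h_k(X_i)-h_k(X_i')|&\le C\delta_m,\qquad k=1,2,\label{eq:copy1}\\
E|g(X_i,X_j)-g(X_i',X_j')|&\le C\delta_m .\label{eq:copy2}
\end{align}
\end{lemma}

\begin{proof}
Choose $l\le m$ with $a_l$ minimal, and put $B_t=(Z_{t-l},\dots,Z_{t+l})$. Let $Q(b,\cdot)$ be the conditional quantile function of $X_0$ given $B_0=b$, and set $X_t'=Q(B_t,U_t)$. Then $(X_t',B_t)$ has the same law as $(X_t,B_t)$. So $X_t'$ has distribution $F$, and both $X_t$ and $X_t'$ lie within $a_l$ of $E(X_t\mid B_t)$ in $L^1$. By Markov's inequality,
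\begin{equation}\label{eq:markov}
P(|X_t-X_t'|>\epsilon)\le2a_l/\epsilon .
\end{equation}
For every $Y$ with distribution $F$, $1$-continuity now gives
\[
E|h(X_t,Y)-h(X_t',Y)|\le\inf_{\epsilon>0}\Big(\phi(\epsilon)+\frac{4a_l}{\epsilon}\sup|h|\Big)\le C\delta_m,
\]
and likewise in the second argument. Taking $Y$ independent of $(X_t,X_t')$ yields \eqref{eq:copy1}. Changing one argument at a time yields \eqref{eq:copy2} with $h$ in place of $g$. By \eqref{eq:hoeff} and \eqref{eq:copy1}, it then holds for $g$ as well.
\end{proof}

\begin{lemma}\label{lem:rect}
Let $I$ and $J$ be finite intervals of integers with $\max I<\min J$, and let $s=\min(|I|,|J|)$. Then
\[
E\Big(\sum_{i\in I}\sum_{j\in J}g(X_i,X_j)\Big)^2\le C\,|I|\,|J|\,s^{2-p}.
\]
\end{lemma}

\begin{proof}
Let $i_1,i_2\in I$ and $j_1,j_2\in J$, and put $d=\max(|i_1-i_2|,|j_1-j_2|)$. We claim that
\begin{equation}\label{eq:cov}
\big|E\,g(X_{i_1},X_{j_1})\,g(X_{i_2},X_{j_2})\big|\le C(1+d)^{-p}.
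\end{equation}
Since $g$ is bounded, we may assume $d\ge3$. Replace the four variables by their copies from Lemma~\ref{lem:copy} with $m=[d/3]$. By \eqref{eq:copy2}, the expectation changes by at most $C\delta_m$. Either the smallest or the largest of the four indices is at distance at least $3m$ from the other three. By \eqref{eq:mix}, we may make the copy with this index independent of the other three, at a cost of $C\beta(m)$. The expectation is then zero, because $g$ is degenerate. This proves \eqref{eq:cov}.

Fix $(i_1,j_1)$. The points $(i_2,j_2)\in\Z^2$ with a given $d\ge1$ are the $8d$ boundary points of a square. If $d\ge s$, only two sides of this square can meet $I\times J$, each in at most $s$ points. Hence the sum of \eqref{eq:cov} over $(i_2,j_2)\in I\times J$ is at most
\begin{equation}\label{eq:count}
C\sum_{d\ge1}\min(d,s)\,d^{-p}\le Cs^{2-p}.
\end{equation}
It remains to sum over $(i_1,j_1)$.
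\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:deg}]
Lemma~\ref{lem:rect} gives $\|G_k\|\le Cn^{2-p/2}$. Applied with $s=1$ to the two sums in
\[
G_k-G_{k-1}=\sum_{j=k+1}^ng(X_k,X_j)-\sum_{i=1}^{k-1}g(X_i,X_k),
\]
it gives $\|G_k-G_{k-1}\|\le Cn^{1/2}$. Since $G_0=0$, inequality \eqref{eq:tele} holds, and the Cauchy--Schwarz inequality yields
\[
E\max_{k\le n}G_k^2\le Cn\cdot n^{1/2}\cdot n^{2-p/2}.\qedhere
\]
\end{proof}

\section{Proof of Main Results}\label{sec:proof}

We turn to the linear part. Let $Y_i=(h_1(X_i),h_2(X_i))^\top$. These vectors are bounded and have mean zero.

\begin{proposition}\label{prop:lin}
The series \eqref{eq:sigma} converge absolutely, and $n^{-1/2}\sum_{i=1}^{[n\lambda]}Y_i$, $0\le\lambda\le1$, converges in distribution in $D([0,1],\R^2)$ to $(W_1,W_2)^\top$.
\end{proposition}

\begin{proof}
Let $\F_t=\sigma(V_s:s\le t)$, and consider the mutually orthogonal projections $P_t=E(\cdot\mid\F_t)-E(\cdot\mid\F_{t-1})$. For given $m$, the vector $Y_0'=(h_1(X_0'),h_2(X_0'))^\top$ is bounded, has mean zero, and is a function of $V_{-m},\dots,V_m$. With $A=E(Y_0\mid\F_{-2m})$, we get from \eqref{eq:copy1} and \eqref{eq:mix}
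\begin{gather*}
\|Y_0-E(Y_0\mid\F_{2m})\|^2\le\|Y_0-Y_0'\|^2\le C\delta_m,\\
\|A\|^2=E\,A^\top(Y_0-Y_0')+E\,A^\top Y_0'\le C\delta_m .
\end{gather*}
Hence $Y_0=\sum_{r\in\Z}P_rY_0$ in $L^2$, and the numbers $\pi_r=\|P_rY_0\|$ satisfy $\sum_{|r|>2m}\pi_r^2\le Cm^{-p}$. By Cauchy--Schwarz, $\sum_{2m<|r|\le4m}\pi_r\le Cm^{(1-p)/2}$. Summing over $m=1,2,4,\dots$ shows that $\sum_r\pi_r<\infty$.

Put $\eta_{i,r}=P_iY_{i-r}$. For fixed $r$, this is a bounded stationary sequence of martingale differences with norm $\pi_r$. So $D_i=\sum_r\eta_{i,r}$ is a stationary ergodic sequence of square integrable martingale differences. Since $Y_i=\sum_r\eta_{i+r,r}$,
\[
\sum_{i=1}^k(Y_i-D_i)=\sum_{r\in\Z}\Big(\sum_{i=1}^k\eta_{i+r,r}-\sum_{i=1}^k\eta_{i,r}\Big).
\]
In the $r$-th bracket, all but at most $2|r|$ terms cancel. By Doob's inequality, the maximum of its modulus over $k\le n$ also has norm at most $4\sqrt n\,\pi_r$. Dominated convergence gives
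\[
\frac1{\sqrt n}\Big\|\max_{k\le n}\Big|\sum_{i=1}^k(Y_i-D_i)\Big|\Big\|
\le\sum_{r\in\Z}\min\Big(\frac{C|r|}{\sqrt n},\,4\pi_r\Big)\longrightarrow0 .
\]
Convergence to a Brownian motion now follows from Theorem~\ref{th:mart}. By stationarity and orthogonality, its covariance matrix is
\[
E\,D_0D_0^\top=\sum_{j,r}E\,\eta_{0,r}\eta_{0,r-j}^\top=\sum_{j,r}E\,(P_rY_0)(P_rY_j)^\top=\sum_jE\,Y_0Y_j^\top .
\]
These series converge absolutely, because $\sum_{j,r}\pi_r\pi_{r-j}<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
With $k=[n\lambda]$, the decomposition \eqref{eq:hoeff} gives
\[
T_n(\lambda)=\Big(1-\frac kn\Big)\frac1{\sqrt n}\sum_{i=1}^kh_1(X_i)+\frac kn\,\frac1{\sqrt n}\sum_{j=k+1}^nh_2(X_j)+\frac{G_k}{n^{3/2}} .
\]
By Proposition~\ref{prop:deg}, the supremum of the modulus of the last term tends to zero in probability. Replacing the two weights by $1-\lambda$ and $\lambda$ causes an error of at most $Cn^{-1/2}$. Finally, the map sending $(x_1,x_2)$ to $(1-\lambda)x_1(\lambda)+\lambda(x_2(1)-x_2(\lambda))$, $0\le\lambda\le1$, is continuous at every continuous path. Proposition~\ref{prop:lin} and the continuous mapping theorem complete the proof.
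\end{proof}

\begin{remark}\label{rem:weak}
Definition~\ref{def:cont}, like that of DFGW, allows all joint laws. For continuous $F$ this excludes the Wilcoxon kernel, as one sees by taking $Y=X$. The proof needs less, however: besides \eqref{eq:copy1}, it suffices to have \eqref{eq:copy2} for $j-i\ge3m$, with either $g$ or $h$.

Indeed, use $m=[\min(d,j_1-i_1,j_2-i_2)/3]$ in the proof of Lemma~\ref{lem:rect}, the case $m=0$ being trivial. This adds $C(j_1-i_1)^{-p}+C(j_2-i_2)^{-p}$ to the bound \eqref{eq:cov}. At most $\min(e,s)$ points of $I\times J$ satisfy $j-i=e$, so by \eqref{eq:count} the new terms contribute at most $C|I||J|s^{2-p}$.

For $j-i\ge3m$, the law of $(X_i',X_j')$ is within $\beta(m)$ of $F\otimes F$ in total variation, by \eqref{eq:mix}. This gives two extensions of Theorem~\ref{th:main}.

(i) Let $h(x,y)=1_{\{x<y\}}$, let $F$ have a bounded density, and define $\delta_m$ with $\phi(\epsilon)=\epsilon$. Then $h_1$ and $h_2$ are Lipschitz, so \eqref{eq:copy1} follows from \eqref{eq:markov}. For $j-i\ge3m$ and all $\epsilon>0$, we also have the required bound
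\[
E|h(X_i,X_j)-h(X_i',X_j')|\le P(|X_i'-X_j'|\le2\epsilon)+\frac{4a_l}\epsilon\le C\epsilon+\beta(m)+\frac{4a_l}\epsilon .
\]

(ii) It is enough to impose Definition~\ref{def:cont} when $X$ and $Y$ are independent or $(X,Y)$ has the law of some $(X_i,X_j)$. The proof of \eqref{eq:copy1} is unchanged. For $j-i\ge3m$, maximal coupling gives a pair $(X^*,Y^*)$ with law $F\otimes F$ that differs from $(X_i',X_j')$ with probability at most $\beta(m)$. By \eqref{eq:markov} and $1$-continuity, both $h(X_i,X_j)$ and $h(X^*,Y^*)$ lie within $C\delta_m$ of $h(X^*,X_j)$ in $L^1$.
\end{remark}

\section{Appendix: An Auxiliary Result from the Literature}

Besides Doob's inequality $\|\max_{k\le n}|M_k|\|\le2\|M_n\|$ for martingales, we have used the following textbook result.

\begin{theorem}\label{th:mart}
Let $(D_i)$ be a stationary ergodic sequence of square integrable martingale differences with values in $\R^2$. Then $n^{-1/2}\sum_{i=1}^{[n\lambda]}D_i$, $0\le\lambda\le1$, converges in distribution in $D([0,1],\R^2)$ to a centered Brownian motion whose covariance matrix at time $1$ is $E\,D_0D_0^\top$.
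\end{theorem}

The real-valued version is Theorem~23.1 of Billingsley (1968). The version above is a special case of Theorem~7.1.4 of Ethier and Kurtz (1986). Their condition on the quadratic variation holds by the ergodic theorem, and their condition on the jumps holds because $E\max_{1\le i\le n}|D_i|^2=o(n)$.

\end{document}
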